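\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}{\vartheta}
\newcommand{\LI}{L^{\rm I}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\large\textbf{LIMITS TO THE PROPRIETY OF APPROXIMATE REFERENCE\\ PRIORS FOR GAUSSIAN RANDOM FIELDS}}

\vspace{0.3in}
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\begin{center}\textbf{Abstract}\end{center}

\noindent
A main reason for using reference priors with spatial data is that they give proper posteriors. De Oliveira and Han replaced them by a cheap approximation, computed from the spectral density on an auxiliary grid, and proved that it is proper for isotropic models of Mat\'ern type. We determine how far this guarantee extends when the mean has an intercept. For isotropic scale families with a positive, continuously differentiable spectral density, we characterize when all approximations built on finitely many non--zero frequencies are proper. For a class that includes the spherical, cubic and Wendland models in the plane, we find sharp thresholds for the prior and the posterior. In the spherical case the exact reference prior is proper, yet for every non--degenerate choice of frequencies the approximate posterior is improper whenever the mean does not fit the data exactly. On all large enough grids with truncated aliasing, the approximate posterior is likewise improper for Mat\'ern models with one range per coordinate observed on a Latin hypercube. In contrast, the Mat\'ern model with unrestricted geometric anisotropy in $\R^d$, $d\ge2$, has a proper approximate prior. On large grids this is due entirely to the truncation of the aliasing series: the mass of the prior grows at least like $T^{d(d-1)}$ in the truncation point $T$, and without truncation the posterior is improper.

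\vspace{0.15in}
\noindent{\bf Running headline}: Limits of Approximate Reference Priors
}

\section{Introduction}

The integrated likelihood of the range parameter of a Gaussian random field need not vanish at either end of the parameter space, so vague priors often produce improper posteriors. Berger, De Oliveira and Sans\'o (2001) showed that the reference prior avoids this problem for the standard isotropic families, and Mur\'e (2021) completed the proof for the smooth ones. Reference priors have also been derived for separable models (Paulo, 2005; Gu, Wang and Berger, 2018), for models with a nugget (Kazianka and Pilz, 2012; Ren, Sun and He, 2012) and for geometric anisotropy (Kazianka, 2013). All are expensive to evaluate.

De Oliveira and Han (2022), hereafter DH, reduced the cost by applying the reference prior algorithm to a spectral approximation of the field on an auxiliary grid. They proved that the resulting prior is proper for a class of spectral densities of the form $h_1(\omega)h_2(\vt)(\|\omega\|^2+u(\vt))^{-a}$. This covers Mat\'ern models of every smoothness, for which the exact prior can be improper. They found numerically that the point where the aliasing series is truncated has no visible effect, and they proposed extending the method to nugget effects and to separable models. Han and De Oliveira (2024) extended it to an unknown Mat\'ern smoothness. These are the only propriety results for such priors that we know of, and they suggest that the approximation is at least as safe as the prior it replaces.

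We show that this is not so, and we locate the boundary. Theorem \ref{th:crit} characterizes the isotropic families for which propriety holds whatever frequencies are used. Theorem \ref{th:edge} treats correlation functions with a singularity at a positive distance, such as the edge of a compact support. It gives a lower bound on the tail of the approximate prior that no tuning can avoid, together with a matching upper bound. For the spherical model, the approximation turns a proper prior into one whose posterior does not exist. Theorem \ref{th:coord} shows that the proposed separable extension also gives improper posteriors. Theorem \ref{th:aniso} shows that a nugget and an unrestricted anisotropy matrix can be accommodated, but that propriety under anisotropy is an artifact of the truncation. All of our examples lie outside the assumptions of DH, so they delimit that work without contradicting its theorems.

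Some ingredients are known. The poor behaviour of likelihoods for the spherical model is discussed by Mardia and Watkins (1989) and Stein (1999). The oscillating spectral expansion of the generalized Wendland family appears in Chernih and Hubbert (2014) and Bevilacqua et al.\ (2019). Our analysis of the exact model at large ranges is of the kind carried out by Mur\'e (2021) and Barthelm\'e and Usevich (2021).

\subsection{Model and Notation}

The data $z\in\R^n$ are the values of a Gaussian field at distinct locations $s_1,\ldots,s_n\in\R^d$, so that $z\sim{\rm N}(X\beta,\sigma^2\Sigma_\vt)$. The matrix $X$ has $p\le n-2$ linearly independent columns, one of which is constant. The correlation function is stationary, depends on $\vt\in\Theta\subset\R^q$, and has a positive spectral density $f_\vt$. We always assume that $z$ is not in the column space of $X$.

Let the columns of $W$ be an orthonormal basis of the orthogonal complement of that space, and put $\Sigma^W_\vt=W^\top\Sigma_\vt W$ and $y=W^\top z$. Under a prior of the form $\pi(\vt)/\sigma^2$, the marginal posterior of $\vt$ is proportional to $\LI(\vt;z)\pi(\vt)$, where
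\begin{equation}\label{eq:lik}
\LI(\vt;z)=|\Sigma^W_\vt|^{-1/2}\big\{y^\top(\Sigma^W_\vt)^{-1}y\big\}^{-(n-p)/2}.
\end{equation}
A prior or posterior of $\vt$ is called {\it proper} when its total mass is finite. The function (\ref{eq:lik}) is homogeneous in $y$, and its integral over $\|y\|=1$ does not depend on $\vt$. By Tonelli's theorem, a proper $\pi(\vt)$ therefore gives a proper posterior for almost every $z$.

The letters $c$ and $C$ denote constants that may change from line to line, and $\asymp$ means that a ratio stays between two positive constants. Matrix norms are Frobenius norms.

\section{Exact and Approximate Reference Priors}

For a continuously differentiable family $S=S(\vt)$ of $\ell\times\ell$ positive definite matrices, define
\begin{equation}\label{eq:G}
G(v)=\min_{c\in\R}\big\|S^{-1/2}(\partial_vS)S^{-1/2}-cI\big\|^2,\quad v\in\R^q,
\qquad \pi_S(\vt)=(\det G)^{1/2},
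\end{equation}
where the quadratic form $G$ is identified with its matrix. The function $\pi_S$ transforms as a density under reparametrization. It is unchanged when $S$ is multiplied by a smooth positive function of $\vt$, and we drop such factors freely. The exact reference prior $\pi^{\rm R}$ is $\pi_S$ with $S=\Sigma^W_\vt$ (Berger et al., 2001; Paulo, 2005; Mur\'e, 2021).

The approximation uses an auxiliary grid with spacing $\Delta$ and an even number $N$ of points per side. Write $\omega_k=2\pi k/(N\Delta)$ for $k\in\Z^d$. For a truncation point $T\in\{0,1,\ldots,\infty\}$, let $\Lambda$ be the diagonal matrix with entries
\[
\lambda_m(\vt)=\sum_{l\in\Z^d:\,\|l\|_\infty\le T}f_\vt(\omega_{m+Nl}),\qquad m\in\{-N/2+1,\ldots,N/2\}^d .
\]
Let $X_1$ be the $N^d\times p$ matrix, of rank $p$, that holds the real Fourier coefficients of the covariates on the grid. Let $\tilde W$ be related to $X_1$ as $W$ is to $X$, and denote its rows by $w_m^\top$. The approximate reference prior $\pi^{\rm AR}$ is $\pi_S$ with
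\begin{equation}\label{eq:grid}
S=\tilde W^\top\Lambda\tilde W=\sum_m\lambda_m(\vt)\,w_mw_m^\top .
\end{equation}
For $d=2$, $q=1$ and $T<\infty$ this is Theorem 1 of DH, written in the form of their Proposition 1(b). We use the same formula in general.

Because of the intercept, the coordinate vector with index $m=0$ is in the column space of $X_1$. Thus $w_0=0$ and the zero frequency drops out. This motivates a more general notion. A {\it scheme} is a finite list of non--zero frequencies $\omega_k\in\R^d$ and non--negative definite matrices $D_k$ whose sum is positive definite, none depending on $\vt$. Its approximate prior $\pi^{\rm AR}$ is $\pi_S$ with
\begin{equation}\label{eq:scheme}
S=\sum_kf_\vt(\omega_k)D_k .
\end{equation}
Schemes include (\ref{eq:grid}) with $T<\infty$ and its analogue for rectangular grids. They also include any non--singular approximation to $\Sigma_\vt^W$ obtained by applying a fixed positive quadrature rule to the spectral integral.

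A scheme is {\it degenerate} if the matrices $\sum_{\|\omega_k\|=\rho}D_k$, $\rho>0$, are all multiples of one matrix. In that case its prior vanishes identically for every isotropic model.

\section{Isotropic Models}

In this section the correlation function is $K(\|s\|/\vt)$ with $\vt>0$, so that $f_\vt(\omega)=\vt^df(\vt\|\omega\|)$.

\subsection{A Criterion}

\begin{thm}[Criterion for Propriety]\label{th:crit}
Let $f$ be positive and continuously differentiable on $(0,\infty)$, and put $\psi(t)=\frac{d}{dt}\log f(e^t)$. The following are equivalent.

(a) $\pi^{\rm AR}$ is proper for every scheme.

(b) $\psi(\cdot+h)-\psi$ is integrable on $\R$ for every $h\in\R$.

(c) $\psi$ is the sum of an integrable function and a function of bounded variation on $\R$.

\noindent When they hold, $f$ is regularly varying at infinity.

\medskip\noindent The proof is in the Appendix.
\end{thm}

Condition (c) is a bounded--variation version of Karamata's representation (Bingham, Goldie and Teugels, 1987). It holds for the Mat\'ern family, where $\psi$ is bounded and monotone. It fails for the Gaussian correlation function, whose spectral density is not regularly varying. We show next that it also fails for common models whose spectral densities have the Mat\'ern rate of decay.

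\subsection{A Sharp Threshold}

We make the following assumptions.
\begin{enumerate}
\item[(B1)] $K(r)=P(r^2)+r^{2\nu}Q(r^2)$ near $r=0$, where $P$ and $Q$ are $C^\infty$, $Q(0)\ne0$, and $\nu>0$ is not an integer.
\item[(B2)] There are $b>1$ and a $C^\infty$ function $h$, compactly supported in $(0,\infty)$ with $h(1)\neq0$, such that $K(r)-(1-r)_+^bh(r)$ is $C^\infty$ on $(0,\infty)$. At infinity, $K$ and its derivatives decay faster than every power.
\item[(B3)] $f(r)\ge c(1+r)^{-2\nu-d}$ for all $r\ge0$, with $c>0$.
\end{enumerate}
Let $\mathcal V_j\subset\R^n$ be spanned by the columns of $X$ and the polynomials of degree at most $j$ evaluated at the sampling locations. Define
\[
\gamma=b-2\nu-\frac{d-1}{2},\qquad
\delta=\sum_{j=1}^{\lfloor\nu\rfloor}(\nu-j)(\dim\mathcal V_j-\dim\mathcal V_{j-1}).
\]
The exponent $\gamma$ compares the smoothness of $K$ at $r=1$ with its smoothness at the origin, and it is non--negative by Lemma \ref{le:spec}. The exponent $\delta$ is zero when the mean contains all polynomials of degree less than $\nu$. In particular $\delta=0$ when $\nu<1$.

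\begin{thm}[Sharp Threshold]\label{th:edge}
Assume (B1)--(B3), and consider any non--degenerate scheme.

(a) If $\gamma<3$, then
\begin{equation}\label{eq:tail}
\int_R^{2R}\pi^{\rm AR}(\vt)\,d\vt\asymp R^{1-\gamma}\qquad\text{as }R\to\infty,
\end{equation}
while $\pi^{\rm AR}(\vt)=O(\vt^{-3})$ if $\gamma\ge3$. The approximate prior is proper if and only if $\gamma>1$.

(b) For $z\notin\mathcal V_{\lfloor\nu\rfloor}$, the approximate posterior is proper if and only if $\gamma+\delta>1$.

(c) For the same $z$, the exact reference posterior is always proper. If $\delta=0$, so is $\pi^{\rm R}$.

(d) The grid (\ref{eq:grid}) with $T<\infty$ is non--degenerate when $N\ge2p+2$. For such $N$, the tail estimates and the assertions of impropriety also hold with $T=\infty$, provided $2\nu+\gamma>1$.

\medskip\noindent The proof is in the Appendix.
\end{thm}

\begin{table}[ht]
\centering
\caption{Compactly supported models in the plane. In the last row $\kappa\ge0$, $\mu>\kappa+\frac32$, and $\kappa+\frac12$ is not an integer.}\label{ta:models}
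\medskip
\small
\begin{tabular}{llcccl}
\toprule
Model & $K(r)$ for $r\le1$ & $\nu$ & $b$ & $\gamma$ & $\pi^{\rm AR}$\\
\midrule
Spherical & $(1-r)^2(1+\frac r2)$ & $\frac12$ & $2$ & $\frac12$ & improper\\[2pt]
Cubic & $(1-r)^4(1+4r+3r^2+\frac34r^3)$ & $\frac32$ & $4$ & $\frac12$ & improper\\[2pt]
Wendland & $(1-r)^4(1+4r)$ & $\frac32$ & $4$ & $\frac12$ & improper\\[2pt]
Pentaspherical & $(1-r)^3(1+\frac98r+\frac38r^2)$ & $\frac12$ & $3$ & $\frac32$ & proper\\[2pt]
Gen.\ Wendland & $\propto\int_r^1(u^2-r^2)^\kappa(1-u)^{\mu-1}du$ & $\kappa+\frac12$ & $\mu+\kappa$ & $\mu-\kappa-\frac32$ & proper iff $\mu>\kappa+\frac52$\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[Compactly Supported Models]\label{co:sph}
For $d=2$, the models in Table \ref{ta:models} satisfy (B1)--(B3) with the exponents shown. In particular, take any grid with $N\ge2p+2$, any $\Delta$ and any $T\le\infty$. For the spherical model, the exact reference prior is proper and the approximate posterior is improper for every design and every $z$ outside the column space of $X$. The same holds for the cubic and Wendland models when the mean contains all linear functions of the coordinates.

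\medskip\noindent The proof is in the Appendix.
\end{cor}

{\bf Discussion}. Once $\vt$ exceeds the diameter of the design, the exact model no longer involves the edge of the support. The spectral density at a fixed frequency keeps oscillating in $\vt$ because of that edge, and the approximate prior counts each oscillation as information. Adding frequencies cannot change the exponent in (\ref{eq:tail}). The effect needs only a trace of a singularity. Mixing the exponential correlation with an arbitrarily small spherical component of the same range gives $\gamma=\frac12$ and $\delta=0$ in the plane, and so an improper posterior.

The condition $\gamma>1$ resembles the condition $\gamma>d/2$ under which Bevilacqua et al.\ (2019) prove equivalence of generalized Wendland and Mat\'ern measures. The two agree only in the plane.

When $\gamma>0$, propriety can be restored by smoothing. Replace $f$ with $\bar f(r)=\int f(ru)w(u)du$, where $w$ is a smooth probability density with compact support in $(0,\infty)$. Lemma \ref{le:spec} and one integration by parts show that $\log\{r^{2\nu+d}\bar f(r)\}$ has derivative $O(r^{-\gamma-1}+r^{-3})$. Hence $\bar f$ satisfies condition (c) of Theorem \ref{th:crit}.

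\section{Anisotropic Mat\'ern Models}

From now on $d\ge2$, and the smoothness $\nu>0$ is known and arbitrary. The factor $2\sqrt\nu$ in the parametrization of DH is absorbed into the ranges.

\subsection{One Range per Coordinate}

The two usual models with ranges $\vt=(\vt_1,\ldots,\vt_d)$ have spectral densities
\begin{equation}\label{eq:coord}
f_\vt(\omega)\propto\prod_{i=1}^d(1+\vt_i^2\omega_i^2)^{-a}\qquad\text{and}\qquad
f_\vt(\omega)\propto\Big(1+\sum_{i=1}^d\vt_i^2\omega_i^2\Big)^{-a},
\end{equation}
with $a=\nu+1/2$ and $a=\nu+d/2$, respectively. The first is the separable model used for computer experiments.

\begin{thm}[One Range per Coordinate]\label{th:coord}
Consider either model in (\ref{eq:coord}).

(a) For every grid with $T<\infty$ and $N^{d-2}(N-2)>2p$, the approximate prior is improper. Suppose also that some coordinate can be deleted without making two sampling locations coincide, as in a Latin hypercube. Then the approximate posterior is improper for every $z$ outside the column space of $X$.

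(b) If no frequency of a scheme has a zero coordinate, its approximate prior is proper.

\medskip\noindent The proof is in the Appendix.
\end{thm}

DH mention that separable models might require a much larger grid. By part (a), enlarging the grid does not help. The cause is the set of frequencies with a zero coordinate, which behave like the zero frequency but are not removed by the intercept. By part (b), shifting all frequencies by half a step in each coordinate restores propriety.

\subsection{Geometric Anisotropy and the Truncation Point}

Now let the correlation function be $K(\|A^{-1/2}s\|)$, where $K$ is Mat\'ern and $A$ ranges over all positive definite $d\times d$ matrices. Then
\begin{equation}\label{eq:aniso}
f_A(\omega)\propto(1+\omega^\top A\omega)^{-a},\qquad a=\nu+d/2 .
\end{equation}
An unknown nugget is included by replacing $S$ with $S+\eta I$ and treating $\eta>0$ as a further parameter.

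\begin{thm}[Geometric Anisotropy]\label{th:aniso}
Consider the model (\ref{eq:aniso}).

(a) For every scheme, the approximate prior is proper, with or without an unknown nugget. The same holds for the isotropic submodel.

(b) Consider a grid with $N\ge N_0$, where $N_0$ depends only on $d$, $p$ and $\nu$, and no nugget. Let $\pi_T$ be the unnormalized prior (\ref{eq:G}) of $A$ with truncation point $T$. Then $\pi_T\to\pi_\infty$ locally uniformly, but there is $c>0$ such that
\[
\int\pi_T(A)\,dA\ \ge\ c\,T^{d(d-1)}\qquad\text{for all large }T .
\]

(c) In the setting of (b), the posterior under $\pi_\infty$ is improper for every design and every $z$ outside the column space of $X$. For almost every $z$, the posterior probability under $\pi_T$ of any compact set of positive definite matrices tends to zero as $T\to\infty$.

\medskip\noindent The proof is in the Appendix.
\end{thm}

{\bf Discussion}. The second model in (\ref{eq:coord}) is (\ref{eq:aniso}) with $A$ diagonal. Thus freeing the off--diagonal entries turns an improper prior into a proper one. Parts (b) and (c) show that this offers little protection. Without truncation, the spectral approximation is invariant under an infinite group of integer changes of coordinates, so the prior consists of infinitely many copies of one piece. The truncation point controls how many copies are kept. A plot of the unnormalized prior over a compact set stabilizes as $T$ grows, while the posterior mass leaves that set.

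\section{Conclusions}

The propriety of approximate reference priors extends to the isotropic families described by Theorem \ref{th:crit} and, for Mat\'ern models, to an unknown nugget. It does not extend to the spherical model or to grid approximations with one range per coordinate, where the posterior itself can fail to exist. Under geometric anisotropy it holds, but the posterior has no proper limit as the aliasing series is computed more accurately.

Some questions remain open. Theorem \ref{th:crit} concerns all schemes at once, and we have no general criterion for a single grid. We have not proved an upper bound matching Theorem \ref{th:aniso}(b). Finally, smoothing the spectral density and shifting the frequencies restore propriety, but we have not studied how close the resulting priors are to the exact ones.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

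We begin with four lemmas. For a list of more than $2p$ real numbers, its {\it trimmed range} $\tau$ is the $(p+1)$th largest entry minus the $(p+1)$th smallest. It is continuous in the entries and does not decrease when entries are added. It is positive whenever, for every real $c$, more than $2p$ entries differ from $c$.

\begin{lemma}\label{le:range}
(a) For a scheme, put $x_k=\partial_v\log f_\vt(\omega_k)$. Then $G(v)\le\ell\,(\max_kx_k-\min_kx_k)^2$.

(b) For (\ref{eq:grid}) with $N^d>2p$, we have $G(v)\ge\tau^2/2$, where $\tau$ is the trimmed range of the numbers $\partial_v\log\lambda_m$.
\end{lemma}
\begin{proof}
(a) The matrix $\partial_vS=\sum_kx_kf_\vt(\omega_k)D_k$ lies between $(\min x_k)S$ and $(\max x_k)S$. So the eigenvalues of $S^{-1/2}(\partial_vS)S^{-1/2}$ lie in $[\min x_k,\max x_k]$.

(b) The matrix $O=\Lambda^{1/2}\tilde WS^{-1/2}$ has $N^d-p$ orthonormal columns, and
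\[
S^{-1/2}(\partial_vS)S^{-1/2}=O^\top{\rm diag}(\partial_v\log\lambda_m)\,O .
\]
By Cauchy interlacing, the extreme eigenvalues of this matrix differ by at least $\tau$.
\end{proof}

\begin{lemma}\label{le:spec}
Assume (B1) and (B2), and put $\alpha=2\nu+d$. Then $f$ is smooth on $[0,\infty)$, $\gamma\ge0$, and $r^\alpha f(r)=c_0\{1+g(r)\}$ with $c_0>0$. For some $c_1\ne0$ and $\varphi\in\R$, as $r\to\infty$,
\begin{align*}
g(r)&=c_1r^{-\gamma}\cos(r-\varphi)+O(r^{-\gamma-1}+r^{-2}),\\
g'(r)&=-c_1r^{-\gamma}\sin(r-\varphi)+O(r^{-\gamma-1}+r^{-3}).
\end{align*}
If (B3) holds and $\gamma=0$, then $|c_1|<1$.
\end{lemma}
\begin{proof}
The function $f$ is smooth because $K$ decays rapidly. Let $\chi$ be a smooth cutoff that equals one near zero and has small support. Then $K(\|s\|)$ is the sum of a Schwartz function and
\[
K_0(s)=\chi(\|s\|)\|s\|^{2\nu}Q(\|s\|^2),\qquad K_1(s)=(1-\|s\|)_+^bh(\|s\|).
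\]
Since $\nu$ is not an integer, the Fourier transform of $\|s\|^{2\nu+2j}$, $j=0,1,\ldots$, is a non--zero multiple of $\|\omega\|^{-\alpha-2j}$ away from the origin (Gel'fand and Shilov, 1964). Inserting $\chi$ changes it by a function that decays rapidly together with its derivatives. A Taylor expansion of $Q$ to high order leaves a compactly supported remainder with as many derivatives as we wish. So the transform of $K_0$ at radius $r$ is $c_0r^{-\alpha}\{1+g_0(r)\}$, where $c_0\ne0$, $g_0=O(r^{-2})$ and $g_0'=O(r^{-3})$.

Up to a common constant, the transform of $K_1$ and its derivative in $r$ are
\[
r^{1-d/2}\!\int_0^1(1-u)^bh(u)u^{d/2}J_{d/2-1}(ru)\,du,\qquad
-r^{1-d/2}\!\int_0^1(1-u)^bh(u)u^{d/2+1}J_{d/2}(ru)\,du .
\]
Insert Hankel's expansion of the Bessel functions to high order. To each term apply the endpoint formula (Erd\'elyi, 1956)
\[
\int_0^1(1-u)^bw(u)e^{{\rm i}ru}du=\Gamma(b+1)w(1)e^{{\rm i}r}({\rm i}r)^{-b-1}+O(r^{-b-2}),
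\]
which holds for smooth $w$ vanishing near zero. The two expressions become a common non--zero multiple of $r^{-b-(d+1)/2}$ times $\cos(r-\varphi)+O(1/r)$ and $-\sin(r-\varphi)+O(1/r)$, respectively. Since $b+(d+1)/2=\alpha+\gamma$, the expansions follow. The inequality $f\ge0$ forces $\gamma\ge0$ and $c_0>0$, and (B3) forces $|c_1|<1$ when $\gamma=0$.
\end{proof}

\begin{lemma}\label{le:exact}
Assume (B1)--(B3), and put $k=\lfloor\nu\rfloor$. As $\vt\to\infty$, we have $\LI(\vt;z)\asymp\vt^{-\delta}$ for each $z\notin\mathcal V_k$, and $\pi^{\rm R}(\vt)=O(1/\vt)$. If $\delta=0$, then $\pi^{\rm R}(\vt)=O(\vt^{2\nu-2k-3})$.
\end{lemma}
\begin{proof}
For $u\in\R^n$ and a multi--index $\zeta$, put $M_\zeta=\sum_iu_is_i^\zeta$ and
\[
F_\vt(u)=\sum_{|\zeta|\le k}\vt^{-2|\zeta|}M_\zeta^2+\vt^{-2\nu}\|u\|^2 .
\]
We first show that, uniformly in $u$ and in large $\vt$,
\begin{equation}\label{eq:forms}
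u^\top\Sigma_\vt u\asymp F_\vt(u),\qquad |\vt\,u^\top\Sigma_\vt'u|\le CF_\vt(u).
\end{equation}

With $\hat u(\omega)=\sum_iu_ie^{{\rm i}\omega^\top s_i}$ we have $u^\top\Sigma_\vt u=\int|\hat u(\omega)|^2\vt^df(\vt\|\omega\|)\,d\omega$. By (B3) and the linear independence of the exponentials, the region $1\le\|\omega\|\le2$ contributes at least $c\vt^{-2\nu}\|u\|^2$. On the region $\omega=\xi/\vt$ with $\|\xi\|\le1$,
\[
\hat u(\xi/\vt)=\sum_{|\zeta|\le k}\frac{({\rm i}\xi)^\zeta}{\zeta!}\vt^{-|\zeta|}M_\zeta+O(\vt^{-k-1}\|u\|).
\]
The monomials are linearly independent, so $\sum_{|\zeta|\le k}\vt^{-2|\zeta|}M_\zeta^2\le C(u^\top\Sigma_\vt u+\vt^{-2k-2}\|u\|^2)$. As $k+1>\nu$, this proves the lower bound in (\ref{eq:forms}).

For the upper bounds, use (B1) to write
\begin{equation}\label{eq:taylor}
K(r)=\sum_{j=0}^kp_jr^{2j}+Q(0)r^{2\nu}+K_*(r),\qquad |K_*(r)|+|rK_*'(r)|=O(r^{2k+2}).
\end{equation}
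The term $r^{2j}$ contributes to both quadratic forms a linear combination of products $\vt^{-|\zeta|}M_\zeta\cdot\vt^{-|\zeta'|}M_{\zeta'}$ with $|\zeta|+|\zeta'|=2j$. Each factor is $O(F_\vt(u)^{1/2})$, where for orders above $k$ we use the last term of $F_\vt$. The other terms of (\ref{eq:taylor}) contribute $O(\vt^{-2\nu}\|u\|^2)$. This proves (\ref{eq:forms}), and hence $\pi^{\rm R}=O(1/\vt)$.

Now let $u\perp\mathcal V_0$. Let $u^{(j)}$ be its component in $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, and $u^*$ its component in $\mathcal V_k^\perp$. The forms $\sum_{|\zeta|\le j}M_\zeta^2$ and $\sum_{1\le i\le j}\|u^{(i)}\|^2$ have the same kernel, so they are comparable. Therefore
\[
F_\vt(u)\asymp\sum_{j=1}^k\vt^{-2j}\|u^{(j)}\|^2+\vt^{-2\nu}\|u^*\|^2 .
\]
It follows that $|\Sigma^W_\vt|\asymp\vt^{2\delta-2\nu(n-p)}$, and that $y^\top(\Sigma^W_\vt)^{-1}y\asymp\vt^{2\nu}$ when $z\notin\mathcal V_k$. Substituting in (\ref{eq:lik}) gives $\LI\asymp\vt^{-\delta}$.

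If $\delta=0$, then $M_\zeta=0$ for $|\zeta|\le k$ and $u\perp\mathcal V_0$, so the polynomial in (\ref{eq:taylor}) contributes nothing. The matrix $\vt^{2\nu}\Sigma_\vt^W$ is then bounded below by $cI$ and has derivative $O(\vt^{2\nu-2k-3})$.
\end{proof}

\begin{lemma}\label{le:mass}
In the model (\ref{eq:aniso}), let $A=e^{2t}B(x)$, where $t\in\R$ and $B(x)$ is a smooth family of positive definite matrices. For a scheme, put $y_k(x)=\frac12\log\{\omega_k^\top B(x)\omega_k\}$ and $Y=1+\max_k|y_k|$. With or without an unknown nugget, the total mass of the approximate prior is at most
\[
C\int Y^2\,\det\Big(\sum_k\nabla y_k\nabla y_k^\top\Big)^{1/2}dx .
\]
If $B$ is fixed and there is no parameter $x$, the mass is finite.
\end{lemma}
\begin{proof}
Let $f(r)=(1+r^2)^{-a}$ and $f_k=f(e^{t+y_k})$. The function $\psi$ of Theorem \ref{th:crit} is monotone with values in $(-2a,0)$. Reparametrize the nugget so that, up to a scalar factor, the matrix is $\sum_kf_kD_k+e^sf_1I$ with $s\in\R$. Fischer's inequality gives $\det G\le G_{tt}\,G_{ss}\det G_{xx}$.

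For fixed $s$ the matrix has the form (\ref{eq:scheme}). So Lemma \ref{le:range}(a) gives, uniformly in $s$,
\[
G_{tt}^{1/2}\le C\sum_{j,k}|\psi(t+y_j)-\psi(t+y_k)|,\qquad G_{xx}\le C\sum_k\nabla y_k\nabla y_k^\top .
\]
The integral over $t$ of the first bound is at most $CY$.

Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\sum_kf_kD_k$. Since $|\log(f_j/f_k)|\le2a|y_j-y_k|$, we have $\log(\mu_+/\mu_-)\le CY$. Directly from (\ref{eq:G}),
\[
\int G_{ss}^{1/2}ds\le\sqrt\ell\int_0^\infty\Big(\frac1{\eta+\mu_-}-\frac1{\eta+\mu_+}\Big)d\eta=\sqrt\ell\,\log\frac{\mu_+}{\mu_-}\le CY .
\]
Integrate over $s$ and then over $t$. The factors for absent parameters are omitted.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:crit}}]
Use the parameter $t=\log\vt$, and put $H(h)=\int|\psi(t+h)-\psi(t)|\,dt$. By Lemma \ref{le:range}(a), the mass of the prior of a scheme is at most $C\sum_{j,k}H(\log\|\omega_j\|-\log\|\omega_k\|)$. So (b) implies (a). Conversely, take two frequencies of norms $1$ and $e^h$, with $D_1={\rm diag}(1,0)$ and $D_2={\rm diag}(0,1)$. The mass is then $H(h)/\sqrt2$, so (a) implies (b).

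Suppose that $\psi=\psi_1+\psi_2$, with $\psi_1$ integrable and $\psi_2$ of total variation $V<\infty$. Then $H(h)\le2\|\psi_1\|_1+|h|V$, which gives (b). Also $\log\{f(e^{t+h})/f(e^t)\}\to h\psi_2(\infty)$ as $t\to\infty$, which is regular variation.

Finally, assume (b). The function $H$ is finite, even and subadditive, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on some interval, and so by evenness and subadditivity it is bounded on $[0,1]$. Put $\psi_2(t)=\int_0^1\psi(t+h)\,dh$. Then $\|\psi_2'\|_1=H(1)$ and $\|\psi-\psi_2\|_1\le\sup_{[0,1]}H$, which gives (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:edge}}]
(a) Let $\rho_1<\rho_2<\cdots$ be the distinct norms of the frequencies. Put $E_j=\rho_j^{-\alpha}\sum_{\|\omega_k\|=\rho_j}D_k$ and $S_0=\sum_jE_j$. Up to a scalar factor,
\[
S(\vt)=\sum_j\{1+g(\vt\rho_j)\}E_j .
\]
By (B3) and Lemma \ref{le:spec}, the eigenvalues of $S$ stay between positive constants for $\vt\ge1$. Therefore
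\[
\pi^{\rm AR}(\vt)\asymp\min_c\|S'-cS\|\asymp\|S\wedge S'\| ,
\]
where $\wedge$ is the exterior product on the Euclidean space of symmetric matrices. Define
\[
U(\vt)=c_1\sum_j\rho_j^{-\gamma}\cos(\vt\rho_j-\varphi)E_j .
\]
Lemma \ref{le:spec} gives $S=S_0+\vt^{-\gamma}U+o(1)$ and $S'=\vt^{-\gamma}U'+O(\vt^{-\gamma-1}+\vt^{-3})$. This settles the case $\gamma\ge3$. For $\gamma<3$ it gives
\[
\vt^\gamma\,S\wedge S'=V(\vt)+o(1),\qquad
V=\begin{cases}S_0\wedge U',&\gamma>0,\\ (S_0+U)\wedge U',&\gamma=0.\end{cases}
\]
The function $\|V\|$ is almost periodic in the sense of Bohr. Its average over $[R,2R]$ therefore converges, and the limit is positive unless $V\equiv0$. So (\ref{eq:tail}) follows once we exclude $V\equiv0$.

Suppose that $V\equiv0$. We claim that $S_0\wedge U'\equiv0$, which is immediate if $\gamma>0$. If $\gamma=0$, then $S_0+U$ never vanishes, because $|c_1|<1$, and it is parallel to its derivative. So it stays on a fixed line through the origin. That line contains its mean value $S_0$, and the claim follows. Taking the Fourier--Bohr coefficient of $S_0\wedge U'$ at $\rho_j$ now gives $S_0\wedge E_j=0$ for every $j$. The scheme is then degenerate, contrary to assumption.

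The matrix $\sum_kf(\vt\|\omega_k\|)D_k$ is smooth and positive definite on $[0,\infty)$, so $\pi^{\rm AR}$ is bounded on bounded intervals. Summing the tail estimates over $R=2^j$ shows that it is proper exactly when $\gamma>1$.

(b) The function $\LI$ is positive and continuous, and it has a positive limit at zero because $\Sigma_\vt\to I$. By (a) and Lemma \ref{le:exact}, the posterior mass of $[2^j,2^{j+1}]$ is of order $2^{j(1-\gamma-\delta)}$ if $\gamma<3$, and is $O(4^{-j})$ otherwise. These masses are summable exactly when $\gamma+\delta>1$.

(c) By (B2), $K'$ is continuous on $(0,\infty)$ and decays rapidly, so $\pi^{\rm R}$ is bounded on bounded intervals. If $\delta>0$, Lemma \ref{le:exact} gives $\LI\pi^{\rm R}=O(\vt^{-1-\delta})$. If $\delta=0$, it shows that $\LI$ is bounded and that $\pi^{\rm R}$ is integrable, since $\nu<\lfloor\nu\rfloor+1$.

(d) We have $w_m=0$ only if the $m$th coordinate vector is in the column space of $X_1$. This happens for at most $p-1$ indices $m\ne0$. So $w_m\neq0$ for some $m=(j,0,\ldots,0)$ with $1\le j\le p$. The matrix $E$ attached to the norm $\|\omega_m\|$ is then non--zero. Its rank is at most the number of integer points of norm $j$, which is at most $2(2p+1)^{d-1}<N^d-p$. Hence it is not a multiple of $S_0$.

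If $T=\infty$ and $2\nu+\gamma>1$, then $\sum_j(1+\rho_j^{1-\gamma})\|E_j\|<\infty$, because $\alpha>d$ and $\alpha+\gamma-1>d$. The series for $S$, $S'$, $U$, $U'$ and the error terms then converge uniformly for $\vt\ge1$, and the tail estimates are proved in the same way.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:sph}}]
For the four polynomial models, (B1) and (B2) hold by inspection. These models are valid in $\R^3$ (Chil\`es and Delfiner, 2012; Wendland, 1995), where their spectral density $f_3$ is non--negative, real analytic and not identically zero. The planar density $f(r)=\int f_3(\sqrt{r^2+t^2})\,dt$ is therefore positive everywhere.

On $[0,1]$ the generalized Wendland function is $(1-r)^\mu$ if $\kappa=0$. Otherwise it is a multiple of
\[
(1-r^2)^{\mu+\kappa}\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\mu+\kappa+1;1-r^2\Big);
\]
see Bevilacqua, Caama\~no-Carrillo and Porcu (2022). This gives (B2), and the connection formula for ${}_2F_1$ at $1$ gives (B1). The member with parameter $\mu_0=\kappa+\frac32$ is valid in the plane (Bevilacqua et al., 2019). For $\mu>\mu_0$, the identity
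\[
(1-u)_+^{\mu-1}\propto\int_0^1(t-u)_+^{\mu_0-1}(1-t)^{\mu-\mu_0-1}dt
\]
shows that $K$ is a scale mixture of that member, with a positive mixing density on $(0,1)$. Analyticity again makes $f$ positive everywhere.

In every case $\gamma>0$, so positivity and Lemma \ref{le:spec} give (B3). Also $2\nu+\gamma>1$. The remaining assertions are Theorem \ref{th:edge} with $\gamma=\frac12$ and $\delta=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:coord}}]
(a) Use the parameters $t_i=\log\vt_i$, take $f_\vt$ equal to the expressions in (\ref{eq:coord}), and put $x_m=\nabla_t\log\lambda_m$. This is an average of the bounded vectors $\nabla_t\log f_\vt(\omega_{m+Nl})$, with weights proportional to $f_\vt(\omega_{m+Nl})$.

Fix $\vt'=(\vt_2,\ldots,\vt_d)$ and let $\vt_1\to\infty$. If $m_1\ne0$, no alias has a zero first coordinate, and $x_m$ tends to a limit $x_m^\infty$ with first coordinate $-2a$. If $m_1=0$, the weights of the aliases with $l_1\ne0$ tend to zero, and $x_m$ tends to a limit $x_m^\infty$ with first coordinate $0$.

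We claim that there is $\epsilon>0$ such that, for all $\vt'\in(0,\epsilon)^{d-1}$ and $v\ne0$, the numbers $v^\top x^\infty_m$ have a positive trimmed range. If $v_2=\cdots=v_d=0$, they take two distinct values, each at least $N^{d-1}>2p$ times, and the claim holds.

Otherwise consider only the indices with $m_1=0$. As $\vt'\to0$, the weights of the aliases with $l_1=0$ become equal. So for $i\ge2$,
\[
x^\infty_{m,i}=-2a\Big(\frac{2\pi\vt_i}{N\Delta}\Big)^2\{m_i^2+C_T+o(1)\},
\]
where $C_T$ does not depend on $m$. After rescaling $v$ and subtracting a constant, the numbers $v^\top x_m^\infty$ thus equal $\sum_{i\ge2}u_im_i^2+o(1)$ for a unit vector $u$, and the error is uniform in $v$. If $u_i\ne0$, this sum takes any given value at most twice on each line parallel to the $i$th axis. It therefore differs from that value at no fewer than $N^{d-2}(N-2)>2p$ indices. Its trimmed range is positive, and by compactness it is bounded below over all unit vectors $u$. This proves the claim.

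Fix such a $\vt'$. By the claim, compactness of the sphere $\|v\|=1$ and Lemma \ref{le:range}(b), the smallest eigenvalue of $G$ stays away from zero as $t_1\to\infty$. The prior density of $t$ then has infinite integral over $t_1$, and Tonelli's theorem shows that the prior is improper.

For the posterior, label the coordinates so that the first is the one that can be deleted. As $\vt_1\to\infty$, $\Sigma_\vt$ tends to the correlation matrix of the locations with their first coordinates set to zero. These are distinct, so the limit is positive definite and $\LI$ has a positive limit. The same integral diverges.

(b) For the separable model, put $y_{k,i}=\log|\omega_{k,i}|$ and let $\psi$ be as in Lemma \ref{le:mass}. By Hadamard's inequality and Lemma \ref{le:range}(a), the prior density of $t$ is at most
\[
C\prod_{i=1}^d\sum_{j,k}|\psi(t_i+y_{j,i})-\psi(t_i+y_{k,i})| ,
\]
which is integrable. For the second model, apply Lemma \ref{le:mass} with $B$ ranging over the positive diagonal matrices of trace one. There $\omega_k^\top B\omega_k\ge\min_i\omega_{k,i}^2>0$, so the integrand is bounded on a bounded set.
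\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:aniso}}]
(a) The isotropic case is the last assertion of Lemma \ref{le:mass}. In general, apply that lemma with $x$ a system of affine coordinates on the positive definite matrices $B$ of trace one. This set has dimension $J=d(d+1)/2-1$. Put $q_k=\omega_k^\top B\omega_k$, so that $\nabla y_k=\nabla q_k/(2q_k)$ with $\nabla q_k$ constant. By the Cauchy--Binet formula it suffices to prove that
\begin{equation}\label{eq:cusp}
\int Y^2\prod_{k\in\mathcal I}q_k^{-1}\,dx<\infty
\end{equation}
for each set $\mathcal I$ of $J$ indices whose matrices $\omega_k\omega_k^\top$ are linearly independent.

Let $b_1\le\cdots\le b_d$ be the eigenvalues of $B$, so that $1/d\le b_d\le1$, and let $o$ be a unit eigenvector for $b_d$. Order $\mathcal I$ by increasing $q_k$. A subspace of dimension $i-1$ contains at most $i(i-1)/2$ of these frequencies. So if $j>i(i-1)/2$, the first $j$ of them include $i$ linearly independent vectors. The Courant--Fischer theorem, applied to their span, shows that the $j$th smallest $q_k$ is at least $cb_i$. This gives the first of the bounds
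\[
\prod_{k\in\mathcal I}q_k\ge c\prod_{i<d}b_i^{\,i},\qquad\qquad \prod_{k\in\mathcal I}q_k\ge c\prod_{k\in\mathcal I}(\omega_k^\top o)^2 ,
\]
and the second follows from $q_k\ge b_d(\omega_k^\top o)^2$. Also $Y\le C(1+|\log b_1|)$.

In terms of the eigenvalues and a Haar distributed matrix $O$ of eigenvectors,
\[
dx=c\prod_{i<j}(b_j-b_i)\,db_1\cdots db_{d-1}\,dO\ \le\ C\prod_{i<d}b_i^{\,i-1}\,db_1\cdots db_{d-1}\,dO .
\]
Use the first bound with exponent $1-\epsilon$ and the second with exponent $\epsilon$, where $0<2\epsilon J<1$. The integral (\ref{eq:cusp}) is then at most
\[
C\int_{\|o\|=1}\prod_{k\in\mathcal I}|\omega_k^\top o|^{-2\epsilon}\,do\ \int_{(0,1)^{d-1}}(1+|\log b_1|)^2\prod_{i<d}b_i^{\,\epsilon i-1}\,db .
\]
The first factor is finite by H\"older's inequality, and the second is finite because $\epsilon>0$.

(b) After rescaling $A$ we may take $\omega_k=k$. For $T=\infty$,
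\begin{equation}\label{eq:alias}
\lambda_m(A)=\sum_{k\equiv m\ ({\rm mod}\ N)}(1+k^\top Ak)^{-a}.
\end{equation}
Since $2a>d$, this series and its gradient converge absolutely and locally uniformly. So $\pi_\infty$ is continuous and $\pi_T\to\pi_\infty$ locally uniformly.

We next show that $\pi_\infty(I)>0$ for large $N$. Let $V\ne0$ be symmetric and $c$ real. The polynomial $a\,m^\top Vm+c(1+\|m\|^2)$ is non--zero and has degree at most two. By the Schwartz--Zippel bound, it vanishes on at most a fraction $2/(2p+3)$ of the box $\{1,\ldots,2p+3\}^d$, so it is non--zero at more than $2p$ of its points. The numbers $-a\,m^\top Vm/(1+\|m\|^2)$, for $m$ in the box, therefore have a trimmed range that is bounded below over $\|V\|=1$. They are the limits of $\partial_V\log\lambda_m(I)$ as $N\to\infty$, uniformly in such $V$, because the terms of (\ref{eq:alias}) with $k\ne m$ become negligible. By Lemma \ref{le:range}(b), $\pi_\infty(I)>0$ for $N\ge N_0(d,p,\nu)$. Fix such an $N$ and a compact neighbourhood $\mathcal U$ of $I$ on which $\pi_\infty>0$.

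Let $\Gamma$ be the group of $g\in{\rm SL}_d(\Z)$ with $g\equiv I\pmod N$. The map $A\mapsto g^\top Ag$ is linear with determinant one, and $g$ permutes the points of each residue class. So $\lambda_m(g^\top Ag)=\lambda_m(A)$, and hence
\begin{equation}\label{eq:inv}
\pi_\infty(g^\top Ag)=\pi_\infty(A),\qquad g\in\Gamma .
\end{equation}
The set $g^\top\mathcal Ug$ meets $\mathcal U$ only if the entries of $g$ are bounded, which leaves finitely many $g$. So the sets $g^\top\mathcal Ug$, $g\in\Gamma$, have bounded overlap.

Now let $T<\infty$. The truncated sum at $g^\top Ag$ is the sum (\ref{eq:alias}) restricted to the image under $g$ of a box that contains all integer points of norm at most $NT$. If $\|g^{-1}\|\le\epsilon T$, this image contains all integer points of norm at most $N/\epsilon$. For small $\epsilon$, the truncated sums and their gradients in $A$ are thus close to those of (\ref{eq:alias}) on $\mathcal U$, uniformly in $T$ and in such $g$. Hence there are $\epsilon,c>0$ such that
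\[
\pi_T(g^\top Ag)\ge c\qquad\text{whenever }A\in\mathcal U,\ g\in\Gamma\text{ and }\|g^{-1}\|\le\epsilon T .
\]
The number of matrices in ${\rm SL}_d(\Z)$ of norm at most $R$ is asymptotic to a positive multiple of $R^{d(d-1)}$ (Duke, Rudnick and Sarnak, 1993). Since $\Gamma$ has finite index, multiplying by coset representatives shows that it has at least $cR^{d(d-1)}$ such elements for large $R$. Apply this to $g^{-1}$ with $R=\epsilon T$, and integrate $\pi_T$ over the corresponding sets $g^\top\mathcal Ug$. This proves the lower bound.

(c) Under the parameter $g^\top Ag$, the correlation at lag $s$ is $K(\|A^{-1/2}g^{-\top}s\|)$. Choose $g_j\in\Gamma$ so that $g_j^{-\top}$ adds $jN$ times the second coordinate to the first. As $j\to\infty$, the correlations between locations with the same second coordinate do not change, and all other correlations tend to zero uniformly over $A\in\mathcal U$. The correlation matrix therefore converges uniformly to a block diagonal part of $\Sigma_A$, which is positive definite. So $\LI(g_j^\top Ag_j;z)\ge c>0$ on $\mathcal U$ for all large $j$. By (\ref{eq:inv}) and bounded overlap, $\int\LI\pi_\infty\,dA=\infty$.

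By (a), for almost every $z$ the posterior is proper for all finite $T$. Its normalizing constant $\int\LI\pi_T\,dA$ tends to infinity by Fatou's lemma, while the integral over any compact set stays bounded.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barthelm\'e, S. and Usevich, K. (2021), Spectral Properties of Kernel Matrices in the Flat Limit, {\it SIAM Journal on Matrix Analysis and Applications}, 42, 17--57.

Berger, J.O., De Oliveira, V. and Sans\'o, B. (2001), Objective Bayesian Analysis of Spatially Correlated Data, {\it Journal of the American Statistical Association}, 96, 1361--1374.

Bevilacqua, M., Caama\~no-Carrillo, C. and Porcu, E. (2022), Unifying Compactly Supported and Mat\'ern Covariance Functions in Spatial Statistics, {\it Journal of Multivariate Analysis}, 189, 104949.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019), Estimation and Prediction Using Generalized Wendland Covariance Functions Under Fixed Domain Asymptotics, {\it Annals of Statistics}, 47, 828--856.

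Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), {\it Regular Variation}, Cambridge University Press.

Chernih, A. and Hubbert, S. (2014), Closed Form Representations and Properties of the Generalised Wendland Functions, {\it Journal of Approximation Theory}, 177, 17--33.

Chil\`es, J.-P. and Delfiner, P. (2012), {\it Geostatistics: Modeling Spatial Uncertainty}, 2nd ed., Wiley.

De Oliveira, V. and Han, Z. (2022), Approximate Reference Priors for Gaussian Random Fields, arXiv:2201.10993.

Duke, W., Rudnick, Z. and Sarnak, P. (1993), Density of Integer Points on Affine Homogeneous Varieties, {\it Duke Mathematical Journal}, 71, 143--179.

Erd\'elyi, A. (1956), {\it Asymptotic Expansions}, Dover.

Gel'fand, I.M. and Shilov, G.E. (1964), {\it Generalized Functions}, Volume 1, Academic Press.

Gu, M., Wang, X. and Berger, J.O. (2018), Robust Gaussian Stochastic Process Emulation, {\it Annals of Statistics}, 46, 3038--3066.

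Han, Z. and De Oliveira, V. (2024), Default Priors for the Smoothness Parameter in Gaussian Mat\'ern Random Fields, {\it Bayesian Analysis}, doi:10.1214/24-BA1431.

Kazianka, H. (2013), Objective Bayesian Analysis of Geometrically Anisotropic Spatial Data, {\it Journal of Agricultural, Biological, and Environmental Statistics}, 18, 514--537.

Kazianka, H. and Pilz, J. (2012), Objective Bayesian Analysis of Spatial Data with Uncertain Nugget and Range Parameters, {\it Canadian Journal of Statistics}, 40, 304--327.

Mardia, K.V. and Watkins, A.J. (1989), On Multimodality of the Likelihood in the Spatial Linear Model, {\it Biometrika}, 76, 289--295.

Mur\'e, J. (2021), Propriety of the Reference Posterior Distribution in Gaussian Process Modeling, {\it Annals of Statistics}, 49, 2356--2377.

Paulo, R. (2005), Default Priors for Gaussian Processes, {\it Annals of Statistics}, 33, 556--582.

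Ren, C., Sun, D. and He, C. (2012), Objective Bayesian Analysis for a Spatial Model with Nugget Effects, {\it Journal of Statistical Planning and Inference}, 142, 1933--1946.

Stein, M.L. (1999), {\it Interpolation of Spatial Data: Some Theory for Kriging}, Springer.

Wendland, H. (1995), Piecewise Polynomial, Positive Definite and Compactly Supported Radial Functions of Minimal Degree, {\it Advances in Computational Mathematics}, 4, 389--396.

\end{document}
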